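# Uncomputable Onset of Linear Convergence for Zero-Norm Constrained Quadratic Optimization over a Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the zero-norm constrained quadratic function over a sphere, which has the Kurdyka-Łojasiewicz property of exponent 1/2. We ask how many proximal gradient iterations are needed to come close to the limit with probability $1-2^{-n}$. The instance is fixed and rational, the step size is below the reciprocal Lipschitz constant, the arithmetic is exact, and the starting point is uniformly random. Without extrapolation, $O(n)$ iterations suffice. With a constant rational extrapolation parameter in $(0,1/2)$, every run still converges linearly, but the worst-case count lies between ${\rm BB}(cn)$ and ${\rm BB}(Cn)$, where ${\rm BB}$ is the busy beaver function. The count therefore has no computable bound. For each parameter, the lower bound is attained by a single matrix with sparsity level five. For this matrix, the probability of converging to a global minimizer is not a computable number.

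**Keywords** KL property of exponent 1/2 · zero-norm · extrapolation · iteration complexity

**Mathematics Subject Classification** 90C26 · 90C60 · 65K05

## 1 Introduction

The Kurdyka-Łojasiewicz (KL) property of exponent 1/2 is a standard route to the linear convergence of first-order methods for nonconvex nonsmooth problems [1, 2]. Liu, So and Wu [3] proved it for a class of quadratic forms under orthogonality constraints. Wu, Pan and Bi [4] proved it for a class of zero-norm composite functions, including the objective of the sparse eigenvalue problem. They illustrated their result with error curves of the proximal gradient method (PGM) and its accelerated version (APG). Recently, Chen, Pan and Qi [5] found the sharp exponent for piecewise linear-quadratic functions on a sphere.

Rates obtained in this way hold from some iteration on. The same is true of the sharp local rates that Liang, Fadili and Peyré [6] derived for inertial methods. A natural improvement would be to bound that iteration, at least for most starting points. Such bounds are classical for the power method with a random start [7].

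Some limits on results of this kind are known. Gradient descent with a random start may need a time exponential in the dimension to leave saddle points [8]. Finding the points that it seeks is complete for ${\rm PPAD}\cap{\rm PLS}$ [9], and its online version can encode polynomial-space computations [10]. These results concern families of growing instances. Outside optimization, piecewise affine maps and recurrent networks can simulate Turing machines [11–13], and basins of attraction can be uncomputable [14]. Symmetric networks have a Lyapunov function, and were shown to be universal when supplied with an external clock [15]. In this work, we show that extrapolation provides such a clock on one fixed sparse eigenvalue problem. It does so on open sets of starting points, and within the parameter range where all runs converge linearly.

## 2 Model and Main Contribution

Let $A$ be a $p\times p$ symmetric matrix, $\mathcal S$ the unit sphere, and $\Omega:=\{x\in\mathbb R^p:\|x\|_0\le\kappa\}$ with $1\le\kappa\le p$. We consider

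$$\min_{x\in\mathbb R^p}\Big\{\Theta(x):=x^{\mathsf T}Ax+\delta_{\mathcal S}(x)+\delta_\Omega(x)\Big\}.\tag{1}$$

By [4, Example 4.1 and Theorem 4.2], $\Theta$ is a KL function of exponent 1/2.

Let $E$ be the identity matrix. Let $t>0$ be a step size such that $W:=E-2tA$ is positive definite, as is the case when $t<1/(2\|A\|)$. Let $H_\kappa$ keep the $\kappa$ entries of largest magnitude and set the others to zero, with ties resolved in favor of smaller indices. From $x^{-1}=x^0\in\mathcal S$, the APG with parameters $\beta_k\in[0,1]$ computes

$$y^k=x^k+\beta_k(x^k-x^{k-1}),\qquad x^{k+1}=\frac{H_\kappa(Wy^k)}{\|H_\kappa(Wy^k)\|}.\tag{2}$$

For $\beta_k\equiv0$ this is the PGM, also known as the truncated power method [16]. Multiplying $W$ by a positive number does not change the iterates.

Let $x^0$ be uniformly distributed on $\mathcal S$. For $\varepsilon\in(0,1]$ and an integer $n\ge1$, define

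$$N(\varepsilon,n):=\inf\Big\{k:\ \mathbb P\big(x^\infty:=\lim_j x^j\text{ exists and }\sup_{j\ge k}\|x^j-x^\infty\|\le\varepsilon\big)\ge1-2^{-n}\Big\}.$$

Our main contribution is to determine the worst-case growth of $N$ in $n$ for rational data. In Section 4 we prove the following, with constants that depend on the instance.

- For $\beta_k\equiv0$, one has $N(\varepsilon,n)\le C(n+\log(2/\varepsilon))$.
- For a rational $\beta_k\equiv\beta\in(0,1/2)$, one has $N(\varepsilon,n)\le{\rm BB}(Cn)+C\log(2/\varepsilon)$.
- For every constant $\beta_k\equiv\beta\in(0,1]$, and for $\beta_k=k/(k+3)$, some instance with $\kappa=5$ has $N(1,n)\ge{\rm BB}(cn)$ for all large $n$.

Thus the linear convergence discussed in [4] can be upgraded to a computable high-probability iteration bound for the PGM, and in general cannot be for the APG, however small the extrapolation is. On the bad instance, a run approaches one critical point at a linear rate for as long as a given Turing machine keeps working. If the machine halts, the run leaves for a global minimizer.

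The step size of the bad instance is slightly below $1/(2\|A\|)$. We make no lower-bound claim for small step sizes or for finite-precision arithmetic.

## 3 Notation and Preliminaries

We write $\mathbf 1$ for a vector of ones, $\otimes$ for the Kronecker product, and $\|x\|_W^2:=\langle x,Wx\rangle$. The orthogonal projection onto a subspace $L$ is $\Pi_L$. For an index set $I$, $\mathbb R^I$ is the subspace of vectors supported in $I$, and $\Pi_I$ is the projection onto it. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $x^0$, $k$, $n$ or $\varepsilon$.

### 3.1 The Busy Beaver Function

Fix a universal Turing machine $\mathsf U$ on binary inputs, which simulates any given machine when a suitable prefix is added to the input. Let ${\rm BB}(n)$ be the largest running time of $\mathsf U$ among the inputs of length at most $n$ on which it halts. This is a variant of Radó's function [17]. We use two standard facts.

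**(F1)** If a fixed algorithm outputs the integer $k$ on an input of length $n$, then $k\le{\rm BB}(n+C)$, because it can print $k$ in unary. Hence, for every $c>0$, ${\rm BB}(cn)$ eventually exceeds each computable function of $n$.

**(F2)** If a subset of $\mathcal S$ is given by a first-order formula over the reals with rational coefficients, then its probability can be computed from the formula to any accuracy. Indeed, consider the part of the unit ball that lies in the cone over the set. Its boundary is a null set, and Tarski's algorithm decides which dyadic cubes it contains and which it meets.

### 3.2 Linear Convergence

We need a convergence result for general unions of subspaces. Let $W$ be a positive definite self-adjoint operator on a Euclidean space. Let $\mathcal L$ be a finite family of subspaces with union $\mathcal K\ne\{0\}$. Consider

$$x^{k+1}\in\mathop{\rm argmax}_{x\in\mathcal K\cap\mathcal S}\langle x,Wy^k\rangle,\qquad y^k=x^k+\beta(x^k-x^{k-1}),\qquad x^{-1}=x^0\in\mathcal S.\tag{3}$$

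This includes (2) with a constant parameter. Let $\Sigma$ be the finite set of all eigenvalues of the operators $\Pi_LW|_L$ for $L\in\mathcal L$. A *midpoint* is the average of two consecutive elements of $\Sigma$. Put

$$\Psi_k:=\|x^k\|_W^2-\tfrac12\|x^k-x^{k-1}\|_W^2.$$

**Proposition 3.1** *Let $0\le\beta<1/2$. There exist $C>0$ and $\rho\in(0,1)$ such that every sequence satisfying (3) has the following properties.*

*(i) $\sum_k\|x^{k+1}-x^k\|\le C$, and $\{\Psi_k\}_{k\ge1}$ is nondecreasing with a limit $\Psi_\infty\in\Sigma$.*

*(ii) Let $\tau$ be the least $k\ge1$ such that $\Psi_k\ge\nu$ for all midpoints $\nu<\Psi_\infty$. Then $\|x^k-x^\infty\|\le C\rho^{k-\tau}$ for all $k\ge0$.*

The proof, given in Appendix A, is the usual KL argument for inertial methods with uniform constants. In the bound (ii), only the onset time $\tau$ depends on the starting point.

### 3.3 Stack Machines and Hard Thresholding

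A *two-stack machine* has a finite set $Q$ of working states and one halting state. A working configuration consists of a state in $Q$ and two nonempty words over $\{-1,1\}$. Its *label* is the triple formed by the state and the first symbols of the two words. The label determines the next state, and two words of length at most two that replace the first symbols. A halting configuration has the label $*$.

We fix a two-stack machine that simulates $\mathsf U$, and number its configurations $1,2,\ldots$. The usual simulation stores the two halves of the tape in the two words, using binary blocks for tape symbols and bottom markers. After adding idle steps and a counter modulo 8, we may assume the following.

- For an input of length $n$, the first configuration is a working one with words of length at most $C(n+1)$. No word ever becomes empty.
- The machine halts if and only if $\mathsf U$ does. The number $K$ of the halting configuration is then divisible by 8 and is at least the running time of $\mathsf U$. Otherwise we put $K=\infty$.

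We use the Cantor-type encoding of words from [11–13], with a tolerance. A real number $l$ *represents* the word $s_0\cdots s_{j-1}$ if

$$\Big|l-\sum_{i<j}s_i3^{-i}\Big|\le\tfrac12\,3^{1-j}.\tag{4}$$

It does so *exactly* if the left side is zero. Inequality (4) implies $|l-s_0|\le1/2$. When $s_0$ is replaced by $s_0'\cdots s_{e-1}'$, the new word is represented by

$$\sum_{i<e}s_i'3^{-i}+3^{1-e}(l-s_0),$$

because both sides of (4) are multiplied by $3^{1-e}$. Hence each working label $g$ has a rational $3\times3$ matrix $T_g$ that sends $(1,l,r)$ to $(1,l',r')$, where $l,r$ represent the current words and $l',r'$ represent the next ones.

Let $m$ be the number of labels, and split $\mathbb R^{4m}$ into blocks of four coordinates indexed by the labels. Let $\mathbf 1_*$ be the indicator vector of the block $*$. For $q\in Q$ and $d\in\mathbb R^3$, let $P_qd\in\mathbb R^{4m}$ have the blocks

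$$(P_qd)_{(q,i,j)}:=4(id_2+jd_3)(1,1,1,1)+(0,d_1,d_2,d_3),\qquad i,j\in\{-1,1\},$$

and zeros elsewhere. For the halting state $q$, let $P_qd:=d_1\mathbf 1_*$. These maps have the following property.

**(P)** If a configuration has state $q$ and words represented by $l,r$, then every entry of $P_q(1,l,r)$ in the block of its label exceeds every other entry by at least 1.

This is clear for the halting state. For $q\in Q$, recall that $|l|,|r|\in[1/2,3/2]$. The entries in the block of the label are at least $4(|l|+|r|)-3/2\ge5/2$. The entries in the other three blocks of $q$ are at most $4(|l|+|r|)-5/2$, and the remaining entries vanish.

Let $q(g)$ be the state that follows the label $g$, and let $Dv:=(v_2-v_1,v_3-v_1,v_4-v_1)$ for $v\in\mathbb R^4$. For a small rational $\eta\in(0,0.1)$, define $4m\times4m$ matrices by

$$Bw:=\sum_{g\ne*}P_{q(g)}T_gDw_g,\qquad J:=\tfrac14\mathbf 1\mathbf 1^{\mathsf T},\qquad G:=J+\eta B.$$

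A *code* of a working configuration with label $g$ is a vector $w$ that vanishes outside the block $g$ and satisfies

$$w_g=(1,1,1,1)+\mu(0,1,l,r),\qquad 0<\mu\le\eta,\tag{5}$$

where $l,r$ represent the two words. The code of a halting configuration is $\mathbf 1_*$. Constants in $O(\eta)$ depend only on the machine.

**Lemma 3.1** *Let $\eta$ be small enough, and let $w$ be a code of a working configuration. Then $Gw=\mathbf 1+O(\eta)$ and $H_4(Gw)=\chi w'$, where $\chi=1+O(\eta)$ and $w'$ is a code of the next configuration.*

*Proof* Since $Dw_g=\mu(1,l,r)$, we have

$$Gw=\overline w\,\mathbf 1+\eta\mu P_{q(g)}(1,l',r'),\qquad\overline w:=1+\mu(1+l+r)/4.$$

All entries are positive, so by (P) the operator $H_4$ keeps the block of the next label. If that label is $*$, take $\chi=\overline w+\eta\mu$. Otherwise take $\chi=\overline w+4\eta\mu(|l'|+|r'|)$. Then $w'$ satisfies (5) with $\mu'=\eta\mu/\chi\le\mu$. ∎

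## 4 Onset of Linear Convergence

The lower bound needs an assumption on the extrapolation parameters. Write $b_0:=0$ and $b_k:=\beta_k/(1+\beta_k)\le1/2$ for $k\ge1$.

**Assumption 4.1** There is a rational $a\in(0,1/3]$ such that $0.6a\le b_1\le2a$ and

$$0.6a\le b_k(1-b_{k-1})\le0.9a\qquad\text{for all }k\ge2.$$

The matrix $G$ of Lemma 3.1 is not symmetric. To obtain a symmetric matrix, we arrange four copies of $\mathbb R^{4m}$ in a cycle. Symmetry then sends a signal backward as well as forward. The extrapolation term cancels enough of the unwanted signals for hard thresholding to remove them exactly.

**Theorem 4.1** *There is an absolute constant $p$ with the following property. Suppose that Assumption 4.1 holds, and let $\kappa=5$ and $t=1/2$. Then there is a rational symmetric $p\times p$ matrix $A$ with $0\prec A\prec E$ such that $\Theta$ has exactly two global minimizers $\pm x^*$ and has a critical point $\overline x\perp x^*$.*

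*Moreover, for each input of $\mathsf U$, of length $n$ and with $K$ as in Section 3.3, there is an open set $\mathcal U\subset\mathcal S$ of probability at least $2^{-C(n+1)}$ such that every run of (2) from $\mathcal U$ satisfies:*

*(i) $\|x^k-\overline x\|\le0.1\cdot0.7^k$ for all integers $0\le k\le K$;*

*(ii) $\Theta(x^k)\ge\Theta(x^*)+1/2$ and $\Theta(x^{k+1})<\Theta(x^k)$ for $1\le k<K$;*

*(iii) if $K<\infty$, then $x^k\to x^*$.*

*Proof* We choose in turn a small $\eta$, a large integer $\omega$ and a small $\alpha>0$. The argument has five steps.

**Step 1: the matrix.** Let $u_0,\ldots,u_3$ be the standard basis of $\mathbb R^4$, extended by $u_{k+4}=-u_k$. Let $R$ be the orthogonal matrix with $Ru_k=u_{k+1}$. We call the coordinate subspaces $u_k\otimes\mathbb R^{4m}$ *layers*. Any four consecutive layers have disjoint supports. Put

$$V:=\tfrac32E\otimes J+R\otimes G+R^{\mathsf T}\otimes G^{\mathsf T}+\sigma E,\qquad\sigma:=\eta\big(2\lceil\|B\|\rceil+1\big).$$

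Since $R^4=-E$, the eigenvalues of $R+R^{\mathsf T}$ are $\pm\sqrt2$. Hence $(\frac32E+R+R^{\mathsf T})\otimes J\succeq0$, and so $V\succeq\eta E$. For every code $w$,

$$V(u_k\otimes w)=u_{k+1}\otimes Gw+u_k\otimes\big(\tfrac32\mathbf 1+O(\eta)\big)+u_{k-1}\otimes\big(\mathbf 1+O(\eta)\big).\tag{6}$$

Let $e_*$ be one coordinate vector of the block $*$. Define

$$h:=u_0\otimes\mathbf 1_*+\tfrac12u_2\otimes e_*,\qquad M:=aV+\omega hh^{\mathsf T},\qquad A:=E-\frac1{5\omega}\begin{pmatrix}1&0\\0&M\end{pmatrix}.$$

Thus $p=16m+1$. The support $I$ of $h$ has five elements, and $\|h\|^2=4.25$. The vector $h$ is orthogonal to $u_k\otimes w$ for every code $w$ of a working configuration. For large $\omega$ we have $0\prec A\prec E$.

By scale invariance we use $W={\rm Diag}(1,M)$ in (2). The point $\overline x:=(1,0)$ is a fixed point of the PGM, and hence a critical point of $\Theta$.

**Step 2: capture by the global minimizer.** Write $x^k=(\xi_k,v^k)$ and $\widehat h:=h/\|h\|$. We claim that if

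$$\langle\widehat h,v^k\rangle\ge0.95\|v^k\|>0,\qquad\langle\widehat h,v^{k-1}\rangle\le1.1\|v^k\|,\qquad\|v^{k-1}\|\le\tfrac2a\|v^k\|\tag{7}$$

holds for one $k$, then the run converges to a global minimizer. In this step the parameters may be arbitrary numbers in $[0,1]$.

Put $\widetilde y^k:=(1+\beta_k)v^k-\beta_kv^{k-1}$. By (7), $\langle\widehat h,\widetilde y^k\rangle\ge0.8\|v^k\|$ and $a\|\widetilde y^k\|\le3\|v^k\|$. Therefore

$$M\widetilde y^k=\zeta(h+e),\qquad\zeta:=\omega\langle h,\widetilde y^k\rangle\ge\omega\|v^k\|,\qquad\|e\|\le3\|V\|/\omega.$$

So $H_5$ keeps the four coordinates of $u_0\otimes\mathbf 1_*$, together with either the first coordinate or the fifth element of $I$. The direction of $v^{k+1}$ is then within $O(1/\omega)$ of $\frac12u_0\otimes\mathbf 1_*$ or of $\widehat h$. Both have inner product at least $2/\sqrt{4.25}>0.97$ with $\widehat h$.

The first entry of $Wy^k$ has magnitude at most 3. Hence, for large $\omega$,

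$$\|v^{k+1}\|\ge\zeta/\sqrt{\zeta^2+9}\ge\min\{2\|v^k\|,\,0.95\}.$$

In particular $\|v^k\|\le1.1\|v^{k+1}\|$, and (7) holds at $k+1$. By induction, eventually $\|v^k\|\ge0.95$, so that $\zeta\ge0.95\omega$ and the first coordinate is discarded.

From then on $v^{k+1}=\Phi(\widetilde y^k)$, where $\Phi(y)$ is the normalization of

$$h+\frac{a\,\Pi_IVy}{\omega\langle h,y\rangle}.$$

On the closed ball of radius $1/2$ about $\widehat h$ in $\mathbb R^I$, the map $\Phi$ has Lipschitz constant $O(1/\omega)\le0.1$ and takes values within $O(1/\omega)$ of $\widehat h$. Let $v^*$ be its fixed point. For large $k$ the vector $\widetilde y^k$ lies in this ball, and

$$\|v^{k+1}-v^*\|\le0.2\|v^k-v^*\|+0.1\|v^{k-1}-v^*\|.$$

Thus $x^k\to x^*:=(0,v^*)$.

The vector $v^*$ is a unit eigenvector of $M_{II}$ with eigenvalue at least $\omega$. Only one eigenvalue of $M_{II}$ exceeds $\|V\|$, and it is at least $4.25\omega$. Every other $5\times5$ principal submatrix of $W$ has norm at most $4\omega+\|V\|+1$. Hence $\pm x^*$ are the only global minimizers, and $\Theta(x^*)\le0.15$.

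**Step 3: simulation from one starting point.** Fix an input. Let $q_1$ be the initial state, and let $l,r$ represent the initial words exactly. Put

$$f:=\mathbf 1+\tfrac\eta4P_{q_1}(1,l,r),\qquad c_0:=\alpha,\qquad z^0:=ac_0M^{-1}\big(u_1\otimes f+\tfrac12u_0\otimes\mathbf 1\big).$$

Choose $\alpha\le\eta/3$ so small that $\|z^0\|\le\eta/2$ for all inputs. Let $x^0$ be the normalization of $(1,z^0)$. We prove by induction that, for $1\le k\le K$, the iterate $x^k$ is the normalization of $(1,z^k)$, where

$$z^k=c_k\,u_k\otimes w^k,\qquad w^k\text{ is a code of configuration }k,\qquad\Big|\frac{c_k(1-b_{k-1})}{a\,c_{k-1}}-1\Big|\le0.01.\tag{8}$$

These relations give $c_k\le0.7c_{k-1}$ and $\|z^k\|\le3c_k\le\eta\,0.7^k$.

For $k=1$, property (P) yields $z^1=ac_0\,u_1\otimes H_4(f)$. As in Lemma 3.1, $H_4(f)$ is $1+O(\eta)$ times a code of the first configuration, with $\mu\in[\eta/8,\eta/4]$. So (8) holds.

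Assume (8) up to some $k<K$. Then $Wy^k$ is a positive multiple of

$$\Big(1,\ \frac{M(z^k-\theta z^{k-1})}{1-\theta}\Big),\qquad\theta:=b_k\frac{\xi_{k-1}}{\xi_k}=b_k(1+O(\eta)).\tag{9}$$

Put $\gamma:=\theta c_{k-1}/c_k$. By (8), $\gamma$ is within two percent of $b_k(1-b_{k-1})/a$. By (6) and the definition of $z^0$,

$$M(z^k-\theta z^{k-1})=ac_k\big(u_{k+1}\otimes Gw^k+F\big),$$

where $F$ vanishes on the layer of $u_{k+1}$. We distinguish two cases.

*Case 1: $k=1$.* Then $\gamma\in[0.58,2.04]$ and

$$F=\big[(\tfrac32-\gamma)u_1+(1-\tfrac\gamma2)u_0\big]\otimes\mathbf 1+O(\eta).$$

*Case 2: $k\ge2$.* Then $\gamma\in[0.58,0.92]$ and

$$F=\big[(\tfrac32-\gamma)u_k+(1-\tfrac32\gamma)u_{k-1}-\gamma u_{k-2}\big]\otimes\mathbf 1+O(\eta).$$

In both cases $\|F\|_\infty\le0.92+O(\eta)$, whereas all entries of $Gw^k$ are $1+O(\eta)$. The first entry of (9) is the largest one, since $c_k\le\eta$. Consequently

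$$z^{k+1}=\frac{ac_k}{1-\theta}\,u_{k+1}\otimes H_4(Gw^k).$$

Lemma 3.1 now gives (8) at $k+1$. At every index, the left side of the last inequality in (8) is in fact $O(\eta)$. We take $\eta$ so small that it is at most $0.005$.

**Step 4: an open set of starting points.** Replace $z^0$ by any vector at distance less than $\varrho$ from it, and keep $c_0=\alpha$. Case 2 of the induction uses only (8) at the indices $k-1$ and $k$. So it suffices to preserve (8) at $k=1,2$.

Consider the first two iterations of the unperturbed run. The numbers $c_1,c_2$ are bounded below independently of the input, and the two values of $\mu$ lie in $[\eta^2/16,\eta/4]$. By (P) and Step 3, the gaps between kept and discarded magnitudes are also bounded below independently of the input. Hence, when $\varrho$ is below a fixed constant, the same coordinates are kept, and $z^1,z^2$ move by at most $C\varrho$.

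The four parameters $(c_k,\mu,l,r)$ are recovered from the four nonzero entries of $z^k$ by subtractions and by divisions by $c_k$ and $c_k\mu$. So for $k=1,2$ they also move by at most $C\varrho$. Before the perturbation, the words were represented exactly and had length at most $C(n+1)$. By (4), they are still represented if $\varrho=2^{-C'(n+1)}$ with a large constant $C'$. The other inequalities in (5) and (8) had a fixed slack.

Thus (8) holds for all $1\le k\le K$ for every such perturbation. The normalizations of the perturbed vectors $(1,z^0)$ form an open set $\mathcal U$ of probability at least $c\varrho^{p-1}\ge2^{-C(n+1)}$.

**Step 5: conclusion.** Part (i) follows from $\|x^k-\overline x\|\le\|z^k\|$. For $1\le k<K$, (6) and (8) give

$$\|x^k\|_W^2=1-c_k^2\big(4-6a+O(\eta)\big).$$

This is less than 1 and strictly increasing in $k$, because $4-6a\ge2$ and $c_{k+1}\le0.7c_k$. If $K<\infty$, then $z^K=c_Ku_0\otimes\mathbf 1_*$ because 8 divides $K$, and so $\|x^K\|_W^2>1$. On the feasible set $\Theta(x)=1-\|x\|_W^2/(5\omega)$, and (ii) follows.

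Finally, if $K<\infty$, then $\langle h,v^{K-1}\rangle=0$ and $c_{K-1}\le c_K/(0.99a)$. Hence (7) holds at $k=K$, and Step 2 gives (iii). ∎

Assumption 4.1 covers the following common choices.

**Example 4.1** Let $\beta_k\equiv\beta\in(0,1]$ and $b=\beta/(1+\beta)$. Take a rational $a$ with $0.75a\le b(1-b)\le0.9a$. Then $a\le1/3$ and $0.75a\le b\le1.8a$, so Assumption 4.1 holds.

**Example 4.2** For the Nesterov-type parameters $\beta_k=k/(k+3)$,

$$b_k(1-b_{k-1})=\frac{k(k+2)}{(2k+1)(2k+3)}\in\big[\tfrac15,\tfrac14\big]\qquad\text{for all }k\ge1.$$

So Assumption 4.1 holds with $a=1/3$.

We next derive the iteration bounds. They show that the construction is optimal up to the constant inside ${\rm BB}$, and that it cannot work without extrapolation.

**Theorem 4.2** *In (i) and (ii), let $W\succ0$ be rational and let $p$ and $\kappa$ be arbitrary.*

*(i) If $\beta_k\equiv0$, then $N(\varepsilon,n)\le C(n+\log(2/\varepsilon))$.*

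*(ii) If $\beta_k\equiv\beta\in(0,1/2)$ is rational, then $N(\varepsilon,n)\le{\rm BB}(Cn)+C\log(2/\varepsilon)$.*

*(iii) Under Assumption 4.1, the instance of Theorem 4.1 satisfies $N(1,n)\ge{\rm BB}(cn)$ for all large $n$. In particular, $N(1,n)$ eventually exceeds every computable function of $n$.*

*Proof* Part (i) is proved in Appendix B.

(ii) We adapt Chaitin's argument for the halting probability [18]. For $k\ge1$ put

$$\pi_k:=\sum_\nu\mathbb P(\Psi_k\ge\nu),$$

where $\nu$ ranges over the midpoints. By Proposition 3.1(i), $\pi_k$ is nondecreasing with a limit $\pi_\infty\le|\Sigma|$. If $\tau>k$, then $\Psi_k<\nu\le\Psi_\tau$ for some midpoint $\nu$. Hence $\mathbb P(\tau>k)\le\pi_\infty-\pi_k$.

The midpoints are algebraic numbers, so by (F2) the numbers $\pi_k$ are computable uniformly in $k$. Let $j$ be the integer with $j2^{-n}<\pi_\infty\le(j+1)2^{-n}$. The pair $(n,j)$ has $O(n)$ bits. Given this pair, an algorithm can approximate the numbers $\pi_k$ in parallel until it finds a $k$ with $\pi_k>j2^{-n}$. This $k$ satisfies $\mathbb P(\tau>k)<2^{-n}$, and $k\le{\rm BB}(Cn)$ by (F1). Proposition 3.1(ii) gives the result.

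(iii) Take an input of length at most $cn$ on which $\mathsf U$ halts after ${\rm BB}(cn)$ steps. For small $c$ and large $n$, its set $\mathcal U$ has probability greater than $2^{-n}$. Every run from $\mathcal U$ has $x^\infty=x^*$ and $\|x^K-x^*\|\ge\sqrt2-0.1>1$. Thus $N(1,n)>K\ge{\rm BB}(cn)$. ∎

**Corollary 4.1** *Let $\pi^*$ be the probability that (2) converges to a global minimizer of $\Theta$.*

*(i) If $W\succ0$ is rational and $\beta_k\equiv0$, then $\pi^*$ is computable.*

*(ii) If $\{\beta_k\}$ is a computable sequence of rationals satisfying Assumption 4.1, then $\pi^*$ is not computable for the instance of Theorem 4.1.*

*Proof* (i) The limit of $\|x^k\|_W^2$ lies in $\Sigma$, and it equals $\max\Sigma$ exactly when $x^\infty$ is a global minimizer. Apply Theorem 4.2(i) with a fixed small $\varepsilon$. At $k=\lceil Cn\rceil$, this limit is the point of $\Sigma$ nearest to $\|x^k\|_W^2$, except with probability at most $2^{-n}$. The claim follows from (F2).

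(ii) Let $\mathcal B_k$ be the set of $x^0$ for which the run from $x^0$ or from $-x^0$ satisfies (7) at some index in $\{1,\ldots,k\}$. The iteration commutes with a change of sign. Condition (7) forces convergence to $x^*$, and it eventually holds along every run that converges to $x^*$. Hence $\mathbb P(\mathcal B_k)$ increases to $\pi^*$. By (F2), these probabilities are computable uniformly in $k$.

If $\pi^*$ were computable, we could compute from $n$ an index $k(n)$ with $\pi^*-\mathbb P(\mathcal B_{k(n)})<2^{-C(n+1)}$, where $C$ is an integer at least as large as the constant in Theorem 4.1. Consider a halting input of length at most $n$. All runs from its set $\mathcal U$ converge to $x^*$. This set is disjoint from $\mathcal B_{K-1}$, because $v^j\perp h$ for $1\le j<K$. Therefore $K\le k(n)$. This gives ${\rm BB}(n)\le k(n)$, contrary to (F1). ∎

**Remark 4.1** Resetting the parameters whenever the objective increases, as in [19], does not remove the lower bound. Almost every $x^0$ has $\Theta(x^0)=\infty$, so by Theorem 4.1(ii) no reset occurs up to iteration $K$. From then on, Step 2 allows arbitrary parameters in $[0,1]$.

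## 5 Conclusions

For problem (1) with $W\succ0$ and a constant extrapolation parameter below $1/2$, all runs converge linearly with a common ratio. We have shown that the waiting time before this rate applies changes completely when the parameter becomes positive. For rational data and failure probability $2^{-n}$, it is $O(n)$ without extrapolation, and has busy beaver growth in the worst case with extrapolation. Since the bad instance is fixed, no sharpening of its KL exponent, modulus or neighborhoods can yield a computable bound. We do not know whether the same behavior occurs for small step sizes, for $2\le\kappa\le4$, or for the zero-norm regularized model.

## Appendices

### A: Proof of Proposition 3.1

We start from a global form of the KL inequality of exponent 1/2, which is Temple's inequality (see [20]). Let $x\in L\cap\mathcal S$ with $L\in\mathcal L$, and put $\phi:=\|x\|_W^2$ and $W_L:=\Pi_LW|_L$. If $\phi\notin\Sigma$, then $\phi$ lies between consecutive points $\lambda<\lambda'$ of $\Sigma$. Since $(W_L-\lambda E)(W_L-\lambda'E)\succeq0$,

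$$\|W_Lx-\phi x\|^2\ge(\phi-\lambda)(\lambda'-\phi).$$

In all cases, therefore,

$${\rm dist}(\Pi_LWx,\mathbb Rx)^2\ge c\,{\rm dist}(\phi,\Sigma).\tag{10}$$

Write $\Delta_k:=x^k-x^{k-1}$. For $k\ge1$, the point $x^k$ is feasible in (3), so $\langle\Delta_{k+1},W(x^k+\beta\Delta_k)\rangle\ge0$. This gives

$$\|x^{k+1}\|_W^2-\|x^k\|_W^2\ge(1-\beta)\|\Delta_{k+1}\|_W^2-\beta\|\Delta_k\|_W^2,$$

and hence

$$\Psi_{k+1}-\Psi_k\ge(\tfrac12-\beta)\big(\|\Delta_{k+1}\|_W^2+\|\Delta_k\|_W^2\big).\tag{11}$$

If $x^{k+1}\in L$, then $\Pi_LWy^k\in\mathbb Rx^{k+1}$ by optimality. Since $x^{k+1}-y^k=\Delta_{k+1}-\beta\Delta_k$, inequality (10) yields

$${\rm dist}(\Psi_{k+1},\Sigma)\le C\big(\|\Delta_{k+1}\|^2+\|\Delta_k\|^2\big).$$

Put $d_k:={\rm dist}(\Psi_k,\Sigma)$, and note that $d_k\le d_{k+1}+\Psi_{k+1}-\Psi_k$. Together with (11), we obtain a fixed $c_*\in(0,1)$ such that

$$\Psi_{k+1}-\Psi_k\ge c_*\max\{\|\Delta_{k+1}\|^2,\,d_k\}\qquad\text{for }k\ge1.\tag{12}$$

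As $|\Psi_k|\le2\|W\|$, the sequence $\Psi_k$ is nondecreasing with a limit in $\Sigma$.

The points of $\Sigma$ and the midpoints cut $\mathbb R$ into $2|\Sigma|$ intervals, which we take closed on the right. At most $2|\Sigma|$ steps pass from one interval to another. Consider the steps within a single interval. They satisfy

$$c_*\|\Delta_{k+1}\|^2\le\Psi_{k+1}-\Psi_k\le\max\{d_k,d_{k+1}\}\le C.$$

By (12), either all of them satisfy $d_{k+1}\le(1-c_*)d_k$, or all of them satisfy $d_{k+1}\ge(1+c_*)d_k$. So their lengths are dominated by a geometric series with a bounded largest term. This proves (i).

For $k\ge\tau$ we have $d_k=\Psi_\infty-\Psi_k$. Then (12) gives $d_{k+1}\le(1-c_*)d_k$ and $\|\Delta_{k+1}\|^2\le d_k/c_*$. Summation proves (ii) for $k\ge\tau$ with $\rho=\sqrt{1-c_*}$. For $k<\tau$, it holds with any $C\ge2$. ∎

### B: The Method without Extrapolation

The proof of Theorem 4.2(i) uses the following lemma, in which $\Pi_{\mathcal K}$ denotes the set of nearest points in $\mathcal K$.

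**Lemma B.1** *Let $W$ be positive definite and self-adjoint on a Euclidean space, and let $\mathcal K$ be the union of a finite nonempty family $\mathcal L$ of subspaces. There is a constant $C$ with the following property. If $z^0\in\mathcal K$ and $z^{k+1}\in\Pi_{\mathcal K}(Wz^k)$ for all $k$, then the indices split into at most $C$ intervals, on each of which the $z^k$ lie in one member of $\mathcal L$.*

*Proof* The statement also covers finite sequences, since they can be continued. We use induction on the dimension, the case of dimension zero being trivial.

Each step has the form $z^{k+1}=\Pi_LWz^k$, where $L$ maximizes $\|\Pi_LWz^k\|$ over $\mathcal L$. If $z^0=0$, the sequence vanishes. Otherwise no term vanishes, since $\langle z^k,Wz^k\rangle>0$, and $x^k:=z^k/\|z^k\|$ satisfies (3) with $\beta=0$.

For a unit vector $u$, let

$$\mathcal L_u:=\{L\in\mathcal L:\ u\in L,\ \Pi_LWu\in\mathbb Ru\}.$$

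There is an open neighborhood $\mathcal O_u$ of $u$ such that every step with $x^k,x^{k+1}\in\mathcal O_u$ uses a member of $\mathcal L_u$. Otherwise, one fixed $L\notin\mathcal L_u$ would satisfy $\Pi_LWx=\|\Pi_LWx\|x'$ with $x'\in L$, for pairs $x,x'$ tending to $u$. Passing to the limit would give $L\in\mathcal L_u$.

Suppose that $x^i,\ldots,x^j\in\mathcal O_u$. Let $v^k$ be the projection of $z^k$ onto $u^\perp$, and let $W'$ be the compression of $W$ to $u^\perp$. For $L\in\mathcal L_u$ put $L':=L\cap u^\perp$. Since $\Pi_{L'}Wu=0$,

$$\Pi_LWz^k=\langle u,Wz^k\rangle u+\Pi_{L'}W'v^k.$$

The first term does not depend on $L$. Hence $v^{i+1},\ldots,v^j$ is a sequence of the same type in $u^\perp$, for $W'$ and the family $\{L':L\in\mathcal L_u\}$. Moreover, $v^k\in L'$ implies $z^k\in L$. By induction, the indices $i,\ldots,j$ split into at most $C_u$ intervals of the required kind.

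Finitely many of the sets $\mathcal O_u$ cover the sphere, and this cover has a positive Lebesgue number. By the length bound of Proposition 3.1(i), the whole sequence splits into a bounded number of segments, each contained in one set of the cover. The lemma follows. ∎

**Proof of Theorem 4.2(i).** Scale $W$ to have integer entries. Put $z^0:=x^0$ and $z^{k+1}:=H_\kappa(Wz^k)$, so that $x^k=z^k/\|z^k\|$. For $k\ge1$ we have $z^k=Xx^0$, where $X$ is one of at most $\binom p\kappa^k$ integer matrices of the form $\Pi_{I_k}W\cdots\Pi_{I_1}W$. Each has norm at most $2^{Ck}$.

For $|I|=\kappa$, write $\Pi_IW\Pi_I=\sum_\lambda\lambda Z_{I,\lambda}$, where $\lambda$ ranges over the distinct positive eigenvalues and $Z_{I,\lambda}$ are the spectral projections. Let $\mathcal F$ be the finite family of linear forms

$$z\mapsto(Z_{I,\lambda}z)_i,\qquad z\mapsto(WZ_{I,\lambda}z)_i\pm(WZ_{I,\lambda}z)_{i'},$$

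where $i=i'$ is allowed. Their coefficients are algebraic. So for $\ell\in\mathcal F$ and an integer vector $v$, either $\ell(v)=0$ or $|\ell(v)|\ge(2\|v\|)^{-C}$. This is Liouville's inequality: a fixed integer multiple of $\ell(v)$ is an algebraic integer of bounded degree, all of whose conjugates are $O(\|v\|)$.

Applying this to the columns of $X$ shows that each form $\ell\circ X$ is zero or has norm at least $2^{-Ck}$. Also, $\mathbb P(|\langle v,x^0\rangle|\le s)\le Cs$ for every unit vector $v$ and $s>0$. A union bound over $k$, $X$ and $\ell$ now shows that, with probability at least $1-2^{-n}$,

$$\ell(z^k)=0\quad\text{or}\quad2^{-C(n+k)}\le|\ell(z^k)|\le2^{Ck}\qquad\text{for all }k\ge1,\ \ell\in\mathcal F.\tag{13}$$

Assume (13), and suppose that $z^k\in\mathbb R^I$. Put $z(j):=\sum_\lambda\lambda^jZ_{I,\lambda}z^k$. As long as the run stays in $\mathbb R^I$, we have $z^{k+j}=z(j)$, because a nearest point of $\Omega$ that lies in $\mathbb R^I$ is the projection onto $\mathbb R^I$.

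Each number $(Wz(j))_i\pm(Wz(j))_{i'}$ has the form $\sum_\lambda\ell_\lambda(z^k)\lambda^j$ with $\ell_\lambda\in\mathcal F$. By (13), there is $j_0\le C(n+k)$ such that, for $j\ge j_0$, each such sum either vanishes identically or has the sign of its leading nonzero term. These signs determine which entries of $Wz(j)$ vanish and how their magnitudes are ordered. Hence they determine whether $H_\kappa(Wz(j))=z(j+1)$. It follows that a run which stays in $\mathbb R^I$ from time $k$ to time $k+j_0+1$ stays there forever.

By Lemma B.1, the indices $k\ge1$ split into a bounded number of stays in such subspaces. A stay that begins at time $k$ either ends within $C(n+k)$ steps or extends forever. Thus there are $k_*\le Cn$ and $I$ such that $z^k\in\mathbb R^I$ for all $k\ge k_*$.

Let $\lambda$ be the largest eigenvalue with $Z_{I,\lambda}z^{k_*}\ne0$. By (13), this component has norm at least $2^{-Cn}$, while $\|z^{k_*}\|\le2^{Cn}$. Its normalization is $x^\infty$, and

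$$\|x^{k_*+j}-x^\infty\|\le2^{Cn}\rho_0^{\,j}\qquad\text{for all }j\ge0,$$

where $\rho_0\in(0,1)$ bounds all ratios $\lambda'/\lambda''$ with $\lambda'<\lambda''$ in $\Sigma$. This gives $N(\varepsilon,n)\le C(n+\log(2/\varepsilon))$. ∎
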